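# Beating the Worst-Case Duality Gap in Multi-Agent Planning with Soft Resource Constraints Takes Exponential Communication

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gordon et al. showed that agents of limited influence can plan near-optimally from resource prices alone. We ask how much better they could do by exchanging arbitrary messages. For $n$ such agents and $m$ resources with convex, nondecreasing costs of bounded slope, let $G(n,m)$ be the largest possible Lagrangian duality gap. With unlimited computation, polynomially many bits suffice for error essentially $G(n,m)$. We prove that this is the exact threshold. For every fixed $\delta>0$ and all sufficiently large $n$ and $m$, in any ratio: (a) every randomized protocol with worst-case expected error at most $(1-\delta)G(n,m)$ uses $2^{\Omega(m)}$ bits, even if only $O(\sqrt{\min(m,n)})$ agents have private information; (b) improving the dual bound by $\delta G(n,m)$ can require a certificate of $2^{\Omega(m)}$ bits. Both results are unconditional. In particular, when $n$ and $m/n$ tend to infinity, Lagrangian relaxation with independent rounding has the best worst-case error of any subexponential protocol, including the leading constant.**

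## I. Introduction

Large groups of agents, such as taxi fleets or visitors to a theme park, often interact only through shared resources. Each agent knows its own options, which may be too numerous to report. Gordon et al. [1] coordinate such agents with *Subgradient Lagrangian Relaxation* (SLR): the agents respond to a sequence of prices, and each then executes one of its responses at random. If every agent has limited influence, the main term in their error bound is $(\kappa m+1)t$. Here $\kappa$ bounds the marginal value of a resource, and $t$ is of order $\sqrt{(\log m)/n}$.

SLR uses only the average behavior of the agents. One might expect richer exchanges, such as bids, nonlinear prices or negotiation, to give a better guarantee. A large duality gap does not rule this out, because a general protocol need not use the relaxation and is judged against the true optimum.

We show that, for soft resource constraints, the worst-case duality gap is nevertheless the exact limit of subexponential communication. Our contributions are: (a) a proof that beating this gap by any fixed fraction takes $2^{\Omega(m)}$ bits once $n$ and $m$ are large (Theorem 1), and (b) the same bound for certificates of solution quality (Theorem 2). The proof does not need the value of the worst-case gap, because it turns any instance with a large gap into a hard communication problem.

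In the units of [1], the threshold is
$$\Theta\big(\kappa m\sqrt{\min(m,n)}\,/\,n\big).$$
So the guarantee of SLR can be improved by the factor $\sqrt{\log m}$, and by a further factor $\sqrt{n/m}$ when $m\le n$, but by no more. When $n$ and $m/n$ tend to infinity, SLR run without resource slack attains the threshold with the right constant.

## II. Background: Communication and Rounding

We use three published results.

*Fact 1 (set disjointness [2], [3]):* Alice holds $A\subseteq[K]$ and Bob holds $B\subseteq[K]$. Deciding whether $A\cap B=\emptyset$ with success probability $2/3$ requires $\Omega(K)$ bits, even with shared randomness.

*Fact 2 (Gram–Schmidt walk [4]):* For any vectors $v_k$ of norm at most 1 in a Euclidean space, there is a distribution on signs $\sigma_k$ such that $D=\sum_k\sigma_kv_k$ satisfies $\mathbb E e^{\langle\theta,D\rangle}\le e^{20\|\theta\|^2}$ for all $\theta$. In particular, $\mathbb ED=0$ and $\mathbb E\langle\theta,D\rangle^2\le40\|\theta\|^2$.

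*Fact 3 ($L^1$ Berry–Esseen bound [5]):* Let $S$ be a sum of independent mean-zero variables in $[-2,2]$, with total variance $\sigma^2$. Then $|\mathbb E S_+-\sigma/\sqrt{2\pi}|\le C_0$, where $S_+=\max(S,0)$ and $C_0$ is an absolute constant.

We also use the standard symmetrization, contraction, Hoeffding, bounded-differences and Bernstein inequalities [6].

## III. Illustrative Domain

The theme park of [1] conveys the idea, although our formal instances use general resources. Suppose that the ordinary patrons have public preferences and could fill every attraction exactly if fractional routes were allowed. Every real schedule misses this ideal by some costly *deviation* vector.

Now add two tour groups, each with a private list of itineraries. An itinerary of the first group cancels one particular deviation, provided the whole group follows it. It also incurs a large charge unless the second group follows the matching itinerary.

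If the lists share an itinerary, the duality gap nearly disappears. If they do not, the first group can avoid the charge only by staying home or by splitting over many itineraries. We make the itineraries nearly orthogonal, so a split group cancels almost nothing. Beating the gap therefore amounts to finding a common entry of two long lists.

The groups can be small. Rounding $s$ agents produces deviations of order $\sqrt s$ per resource, and $O(\sqrt s)$ agents who act together can offset that much.

## IV. Multi-Agent Planning Problem

Throughout, $s=\min(m,n)$. On $\mathbb R^m$ we use the normalized quantities
$$\langle y,z\rangle=\frac1m\sum_jy_jz_j,\qquad \|z\|=\langle z,z\rangle^{1/2},\qquad \|z\|_1=\frac1m\sum_j|z_j|\le\|z\|.$$

### A. Factored Structure and Influence Limit

We measure everything in units of one agent's influence. Agent $i$ has a finite nonempty set $X_i$ of plans $x_i=(u_i,y_i)$, with utility $u_i\in[-1,1]$ and consumption $y_i\in[-1,1]^m$. Resource $j$ has a convex piecewise linear cost $f_j$ with slopes in $[0,1]$. The goal is to maximize
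$$V_p(x)=\sum_{i=1}^nu_i-\frac1m\sum_{j=1}^mf_j\Big(\sum_{i=1}^ny_{ij}\Big).$$
Write $V_p^*$ for the optimum and $V_d^*$ for the Lagrangian dual value. By linear programming duality, $V_d^*$ is the maximum of $V_p$ over *relaxed* plans $\bar x\in\prod_i\operatorname{conv}X_i$. The *gap* of the instance is $V_d^*-V_p^*$, and $G=G(n,m)$ is the supremum of the gap over all instances.

To return to the units of [1], use utility $\kappa m(3+u_i)/n$, consumption $(3+y_{ij})/n$ and cost $w\mapsto(\kappa/n)f_j(nw-3n)$. The objective becomes $(\kappa m/n)(3n+V_p)$, so errors are multiplied by $\kappa m/n$.

Our hard instances have $V_p^*\ge-2n$, so they satisfy the influence limits (8)–(9) of [1] with $U=4$. Their slopes are at most $\kappa$, so they satisfy the conditioning assumption (11) of [1] for every $\Delta$ and $\epsilon_{\max}$.

### B. Protocols

The costs $f_j$ are known to everyone, and $X_i$ is known to agent $i$. An agent is *public* if everyone knows its plan set, and *private* otherwise. In a protocol, the agents and a master write messages on a common blackboard, and each agent then selects one of its plans. Computation and shared randomness are free.

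The *cost* of a protocol is the worst-case number of bits written. Its *error* is the supremum of $V_p^*-\mathbb EV_p(x)$ over instances.

### C. Neutral Instances

A *neutral* instance is given by finite sets $Y_i\subseteq[-1,1]^m$, points $\bar y_i\in\operatorname{conv}Y_i$ and prices $\lambda\in[0,1]^m$. Agent $i$ has the plans $(\langle\lambda,y\rangle,y)$ for $y\in Y_i$. The costs are $f_j(w)=(w-\bar y_j)_+$, where $\bar y=\sum_i\bar y_i$.

The *deviation* of a joint plan is $z=\sum_i(y_i-\bar y_i)$. With $v=\langle\lambda,\bar y\rangle$,
$$V_p(x)=v-H(z),\qquad H(z)=\frac1m\sum_jh_j(z_j),\qquad h_j(w)=w_+-\lambda_jw. \tag{1}$$
Each $h_j$ is nonnegative, 1-Lipschitz and zero at zero. Hence $V_d^*=v$, the gap is the minimum of $H$ over deviations, and
$$|H(z)-H(z')|\le\|z-z'\|_1\le\|z-z'\|. \tag{2}$$

An agent is *idle* if $Y_i=\{0\}$. A resource is *idle* if its coordinate is zero in every plan, in which case we set $\lambda_j=0$. All other agents and resources are *active*.

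The next two lemmas are standard Shapley–Folkman and rounding arguments (compare [7]).

*Lemma 1:* If some instance has gap $g$, then some neutral instance has gap at least $g$, at most $s$ active agents, and at most $2m$ plans in total among its active agents.

*Proof:* Let $\bar y$ be the total consumption of an optimal relaxed plan. Maximize expected utility over tuples of distributions on the $X_i$ with expected total consumption $\bar y$. This linear program has $n+m$ equality constraints, so it has an optimal solution with at most $n+m$ positive entries. That solution is again optimal for the relaxation.

Let $Y_i$ be the set of consumption vectors in its $i$th support, and let $\bar y_i$ be their mean under the $i$th distribution. Then $\sum_i(|Y_i|-1)\le m$.

Let $\lambda\in[0,1]^m$ be optimal dual prices. By complementary slackness, $u-\langle\lambda,y\rangle$ is constant on each support. So every joint plan $x$ drawn from the supports, with deviation $z$, satisfies
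$$g\le V_d^*-V_p(x)=\frac1m\sum_j\big[f_j(\bar y_j+z_j)-f_j(\bar y_j)\big]-\langle\lambda,z\rangle\le H(z).$$
Finally, make every agent with $|Y_i|=1$ idle, which changes no deviation. At most $s$ agents remain, and they have at most $m+s$ plans. ∎

*Lemma 2:* Suppose that the agents round a relaxed plan $\bar x$ independently with $\mathbb Ex_i=\bar x_i$, and that at most $k$ of them randomize. Then
$$V_p(\bar x)-\mathbb EV_p(x)\le\min\big\{\sqrt k,\ \sqrt{k/2\pi}+C_0\big\}.$$
Consequently, $G\le\min\{\sqrt s,\sqrt{s/2\pi}+C_0\}$.

*Proof:* Expected utility is unchanged. The change $z_j$ in the consumption of resource $j$ has mean zero and variance at most $k$, and it raises $f_j$ by at most $(z_j)_+$. Apply Cauchy–Schwarz and Fact 3. For the last claim, round the instance of Lemma 1. ∎

## V. The Hard Instances

The construction has three steps. We free some agents and resources, find many nearly orthogonal deviations, and then add the two private groups. A parameter $0<\mu<1$ controls all the losses.

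### A. Making Room

We want hard instances with the same $n$ and $m$ as the instance we start from. Deleting arbitrary resources could destroy the gap, but deleting random ones does not.

*Lemma 3:* Let $\mu m\ge16$ and $r\le n$. If some instance has gap $g$, then some neutral instance has at least $\mu m/2$ idle resources, at least $r$ idle agents, at most $s$ active agents, and gap at least $g-\sqrt r-13\sqrt{\mu s}$.

*Proof:* Start from the instance of Lemma 1, and let $Z$ consist of its deviations together with $0$. Put each resource in a set $J$ independently with probability $\mu$. Define
$$H_J(z)=\frac1m\sum_{j\in J}h_j(z_j),\qquad W=\max_{z\in Z}\big[H_J(z)-\mu H(z)\big]\ge0.$$
Let $\xi_j=\sigma_j\mathbf 1[j\in J]$, where the $\sigma_j$ are independent uniform signs. Symmetrization and contraction give
$$\mathbb EW\le2\,\mathbb E\max_{z\in Z}\frac1m\sum_j\xi_jh_j(z_j)\le2\,\mathbb E\max_{z\in Z}\langle\xi,z\rangle.$$
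By Cauchy–Schwarz, every $z\in Z$ satisfies
$$\langle\xi,z\rangle^2\le s\sum_{i\text{ active}}\ \sum_{y\in Y_i}\langle\xi,y-\bar y_i\rangle^2.$$
The double sum has at most $2m$ terms, each of expectation at most $4\mu/m$. Thus $\mathbb EW\le2\sqrt{8\mu s}\le6\sqrt{\mu s}$.

By Markov's inequality, $W\le12\sqrt{\mu s}$ with probability at least $1/2$. By Chebyshev's inequality, $|J|\ge\mu m/2$ with probability at least $3/4$. Fix a set $J$ with both properties, and set its coordinates to zero in every plan. Since $g\le\sqrt s$, every joint plan now loses
$$H(z)-H_J(z)\ge(1-\mu)g-12\sqrt{\mu s}\ge g-13\sqrt{\mu s}.$$

Next, make any $r$ agents idle. Rounding those agents independently gives a total deviation $\zeta$ with $\mathbb E\|\zeta\|^2\le r$, so some choice of their plans has $\|\zeta\|\le\sqrt r$. For every deviation $z$ of the remaining agents, $z+\zeta$ was a deviation before the removal. By Eq. 2, the gap falls by at most $\sqrt r$. ∎

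### B. Spread Families

Call deviations $z^1,\dots,z^K$ a *$\mu$-spread family* if
$$\|z^a\|\le13\sqrt s\quad\text{for all }a,\qquad|\langle z^a,z^b\rangle|\le\mu s\quad\text{for all }a\ne b.$$

*Lemma 4:* A neutral instance with at most $s$ active agents has a $\mu$-spread family of size $K$ whenever $\ln(8K)\le\mu^2s/143^2$.

*Proof:* We first build a subgaussian random deviation. Give each active agent a list of $2^L$ vectors from $Y_i$, with repetitions. For large $L$, we can choose the lists so that the sum of their averages is within $1/4$ of $\bar y$ in norm.

For $l=L,\dots,1$, pair up the $2^l$ entries of each list and keep one entry from each pair. The sum of the averages changes by
$$D_l=\sum_{\text{pairs }(y,y')}\pm\,2^{-l}(y-y').$$
This sum has at most $s2^{l-1}$ terms, each of norm at most $2^{1-l}$. Choose the signs jointly by Fact 2. Given the earlier steps, $D_l$ has mean zero and lies in a fixed subspace of dimension at most $s2^{l-1}$. Therefore, conditionally,
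$$\mathbb Ee^{\langle\theta,D_l\rangle}\le e^{20\cdot4^{1-l}\|\theta\|^2},\qquad\mathbb E\|D_l\|^2\le40s\,2^{1-l}.$$
It follows that $D=\sum_lD_l$ satisfies $\mathbb Ee^{\langle\theta,D\rangle}\le e^{27\|\theta\|^2}$ and $\mathbb E\|D\|^2\le80s$. The surviving entries form a joint plan whose deviation $z$ has $\|z-D\|\le1/4$.

Now choose the family greedily, and suppose that fewer than $K$ members $z^a$ have been chosen. With probability at least $1/2$, we have $\|D\|^2\le160s$. By the subgaussian tail and a union bound, with probability at least $3/4$ we have
$$|\langle D,z^a\rangle|\le\sqrt{108\ln(8K)}\,\|z^a\|\quad\text{for every chosen }a.$$
When both events hold, $\|z\|\le13\sqrt s$ and $|\langle z,z^a\rangle|\le143\sqrt{s\ln(8K)}\le\mu s$. So $z$ extends the family. ∎

Lemma 4 gives a family of size exponential in $s$. When $m$ is much larger than $n$, a random instance gives one of size exponential in $m$. Let $S_k$ denote a sum of $k$ independent uniform signs.

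*Lemma 5:* There are absolute constants $C_1\ge1$ and $c_1>0$ with the following property. Let $m\ge C_1n/\mu^3$, $n/2\le n'\le n$ and $1\le m'\le m$. Then some neutral instance with $n'$ active agents and $m'$ active resources has gap at least
$$\frac{m'}m\,\mathbb E(S_{n'})_+-\mu\sqrt n$$
and a $\mu$-spread family of size $\lfloor e^{c_1\mu^3m}\rfloor$.

*Proof:* Here $s=n$. Let $Q=\lfloor\frac12e^{\mu^2m/(4n)}\rfloor$, which is at least $\frac14e^{\mu^2m/(4n)}$ when $C_1$ is large. Give active agent $i$ the vectors $\pm y^{i,1},\dots,\pm y^{i,Q}$, where the entries of all the $y^{i,k}$ on the active resources are independent uniform signs. Take $\bar y_i=0$ and $\lambda=0$.

For a fixed joint plan, $H(z)$ has mean $(m'/m)\mathbb E(S_{n'})_+$. It depends on $n'm'$ independent signs, each of which can change it by at most $2/m$. By bounded differences,
$$\mathbb P\big[H(z)<\mathbb EH(z)-\tau\big]\le e^{-\tau^2m/(2n')}. \tag{3}$$
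Take $\tau=\mu\sqrt n$. There are at most $(2Q)^n\le e^{\mu^2m/4}$ joint plans, so the gap bound fails with probability at most $e^{-\mu^2m/4}<1/2$.

A word in $[Q]^{n'}$ agrees in more than $\mu n/2$ positions with at most $2^nQ^{n'-\mu n/2}$ words. A greedy choice therefore gives at least
$$2^{-n}Q^{\mu n/2}\ge4^{-n}e^{\mu^3m/8}\ge e^{\mu^3m/16}$$
words that pairwise agree in at most $\mu n/2$ positions. Keep $K=\lfloor e^{c_1\mu^3m}\rfloor$ of them, $k^1,\dots,k^K$, and set $z^a=\sum_iy^{i,k^a_i}$.

Fix $a$ and $b$, possibly equal. The products $z_j^az_j^b$ are independent over the active resources $j$. Each has subexponential norm $O(n)$, and its mean is the number of positions in which $k^a$ and $k^b$ agree. By Bernstein's inequality, $\langle z^a,z^b\rangle$ is within $\mu n/2$ of its mean except with probability $2e^{-c\mu^2m}$, for an absolute $c>0$.

For small $c_1$ and large $C_1$, the union bound over all $K^2$ pairs is below $1/2$. Thus both properties hold with positive probability. ∎

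### C. Two Private Groups

Fix a positive integer $d$ and set
$$R=\Big\lceil\frac{m\sqrt s}{\mu d}\Big\rceil.$$
Take a neutral *base* instance with dual value $v$, gap $g$, at least $2d$ idle resources and at least $2R$ idle agents. Suppose that it has a $\mu$-spread family of size $K\le e^{\mu^2d/4}$.

By Hoeffding's inequality and a union bound, there are codewords $w^1,\dots,w^K\in\{\pm1\}^d$ whose ordinary dot products satisfy $|w^a\cdot w^b|\le\mu d$ for $a\ne b$. Let $\hat w^a\in\mathbb R^m$ equal $(w^a,-w^a)$ on $2d$ fixed idle resources and zero elsewhere.

Let $\tilde z^a$ be $z^a$ with each coordinate clipped to $[-R,R]$. Since $(|w|-R)_+\le w^2/(4R)$ and $d\le m/2$,
$$\|z^a-\tilde z^a\|_1\le\frac{169s}{4R}\le22\mu\sqrt s. \tag{4}$$

For $A,B\subseteq[K]$, define the instance $I(A,B)$ by giving new options to $2R$ idle agents:

- Each of *Alice's* $R$ agents has $Y_i=\{0\}\cup\{\hat w^a-\tilde z^a/R:a\in A\}$.
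- Each of *Bob's* $R$ agents has $Y_i=\{0\}\cup\{-\hat w^a:a\in B\}$.

These vectors lie in $[-1,1]^m$, because $\hat w^a$ and $\tilde z^a$ have disjoint supports. The new agents keep $\bar y_i=0$ and receive the utilities $\langle\lambda,y\rangle$. Thus every $I(A,B)$ is neutral, with the same costs and the same dual value $v$.

In a joint plan, let $p_a$ and $q_a$ be the fractions of Alice's and Bob's agents that use index $a$. Call $a$ *heavy* if $p_a\ge3\mu$.

*Lemma 6:* The instance $I(A,B)$ has the following properties.

(a) If $A\cap B\ne\emptyset$, then $V_p^*\ge v-22\mu\sqrt s$.

(b) Every joint plan of value greater than $v-g+45\sqrt{\mu s}$ has a heavy index in $A\cap B$.

*Proof:* Let $z$ be the deviation of the base agents, and let $w=\sum_a(p_a-q_a)w^a$. By Eq. 1,
$$v-V_p(x)=H\Big(z-\sum_ap_a\tilde z^a\Big)+\frac Rm\sum_{j=1}^d|w_j|, \tag{5}$$
and both terms are nonnegative.

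For (a), let both groups use a common index $a$, and let the base agents realize $z^a$. Then $w=0$, and Eqs. 2 and 4 bound the first term.

For (b), suppose first that some heavy index $a$ is not in $B$. Then $q_a=0$, so
$$\sum_j|w_j|\ge w^a\cdot w\ge(p_a-2\mu)d\ge\mu d.$$
The second term of Eq. 5 is then at least $R\mu d/m\ge\sqrt s\ge g$.

Suppose instead that no index is heavy. Then
$$\Big\|\sum_ap_az^a\Big\|^2\le169s\sum_ap_a^2+\mu s\le508\mu s.$$
By Eqs. 2 and 4, the first term of Eq. 5 is at least
$$H(z)-23\sqrt{\mu s}-22\mu\sqrt s\ge g-45\sqrt{\mu s}.$$
Both cases contradict the assumed value. So a heavy index exists and lies in $B$. It also lies in $A$, since Alice's agents use it. ∎

## VI. Theoretical Results

We first record the size of $G$ and show that polynomial communication reaches it. Theorem 1 then shows that the cost jumps to exponential as soon as the error falls below $G$ by a fixed fraction. The losses in Section V are all $O(\sqrt{\mu s})$, so the lower bound on $G$ in the next lemma makes them negligible.

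*Lemma 7:* For all sufficiently large $s$, we have $\sqrt s/60\le G\le\sqrt s$. If $n\to\infty$ and $m/n\to\infty$, then $G=(1+o(1))\sqrt{n/2\pi}$.

*Proof:* The upper bounds are in Lemma 2. The asymptotic lower bound follows from Fact 3 and Lemma 5, with $n'=n$, $m'=m$ and $\mu\to0$ slowly.

For the general lower bound, use the random instance from the proof of Lemma 5 with $Q=1$, $m'=m$ and $n'=\lfloor s/200\rfloor$. Eq. 3 still applies. With $\tau=\sqrt{n'}/10$, the union bound is $2^{n'}e^{-m/200}<1$. Hence $G\ge\sqrt{n'/2\pi}-C_0-\sqrt{n'}/10$, which exceeds $\sqrt s/60$ for large $s$. ∎

*Lemma 8:* Let $0<\gamma<1$. Some protocol has error at most $G+\gamma$ and cost $\operatorname{poly}(n,m,1/\gamma)$. Another has error at most $\gamma$ and cost $2^{O(m\log(2n/\gamma))}$.

*Proof:* Each agent rounds its data toward zero to multiples of $\gamma/(8n)$. This changes the value of any joint plan by at most $\gamma/4$, so working with the rounded instance adds at most $\gamma/2$ to the error. In the second protocol, each agent writes down its whole rounded plan set.

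In the first protocol, the agents run SLR without slack and write down their responses, from which everyone can compute the prices. The price set $[0,1]^m$ has diameter 1. Total consumptions lie in $[-n,n]$, so the subgradients can be taken to have norm at most $2n$. By the usual regret bound [1], [8], after $O(n^2/\gamma^2)$ iterations the averaged plan has value within $\gamma/2$ of the dual value.

Restrict each agent to the plans that it reported. The restricted instance contains the averaged plan in its relaxation and has gap at most $G$. The master finds its best joint plan by exhaustive search. ∎

*Theorem 1:* For every $0<\delta<1$ there are constants $c,C,s_0>0$ such that the following holds for all $n,m\ge s_0$. Every protocol with error at most $(1-\delta)G(n,m)$ has cost at least $2^{cm}$. This remains true if all but at most $C\sqrt s$ agents are public and the private agents form two groups of identical agents.

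*Proof:* Fix $\mu$ with $82\sqrt\mu<\delta/120$. By Lemma 7,
$$82\sqrt{\mu s}<\delta G/2. \tag{6}$$
Let $d=\lfloor\mu m/4\rfloor$, so that $R=O(\sqrt s/\mu^2)$. For large $s_0$ we have $2R\le\mu s$.

We claim that there is a base instance with $2d$ idle resources, $2R$ idle agents, a $\mu$-spread family of size $e^{\Omega_\mu(m)}$, and gap
$$g\ge G-15\sqrt{\mu s}. \tag{7}$$

If $m<C_1n/\mu^3$, apply Lemma 3 with $r=2R$ to an instance of gap at least $G-1$. This gives Eq. 7 for large $s_0$. Lemma 4 supplies the family, since $s\ge\mu^3m/C_1$.

If $m\ge C_1n/\mu^3$, apply Lemma 5 with $n'=n-2R$ and $m'=m-2d$. By Fact 3 and Lemma 2,
$$g\ge(1-\mu)^2\sqrt{n/2\pi}-C_0-\mu\sqrt n\ge G-2\mu\sqrt n-2C_0,$$
which again gives Eq. 7. This proves the claim.

Keep a subfamily of size $K=e^{\Omega_\mu(m)}$ with $K\le e^{\mu^2d/4}$. Given sets $A$ and $B$, Alice and Bob simulate the protocol on $I(A,B)$. Bob plays his $R$ agents, and Alice plays everyone else. Alice then sends the heavy indices of the resulting plan, of which there are at most $1/(3\mu)$. Bob declares an intersection if one of them is in $B$. He never does so when the sets are disjoint.

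Suppose that the sets intersect. By Markov's inequality, the plan is within $(1-\delta/2)G$ of optimal with probability at least $\delta/2$. In that event, Lemma 6(a) and Eqs. 6–7 give
$$V_p(x)\ge v-22\sqrt{\mu s}-(1-\delta/2)G>v-G+60\sqrt{\mu s}\ge v-g+45\sqrt{\mu s}.$$
By Lemma 6(b), Bob declares an intersection.

Thus $O(1/\delta)$ repetitions decide disjointness with probability $2/3$. By Fact 1, the protocol costs at least $\Omega(\delta K)-O(\mu^{-1}\log K)$ bits. This is at least $2^{cm}$ for suitable $c$ and $s_0$. ∎

By Lemma 2, SLR without slack, run to tolerance $\gamma$ and rounded independently, has error at most $\sqrt{n/2\pi}+C_0+\gamma$. When $n\to\infty$ and $m/n\to\infty$, Lemma 7 and Theorem 1 show that no protocol of cost $2^{o(m)}$ improves its leading constant.

SLR also certifies its solution through the dual bound, and this certificate is equally hard to improve. Call a string a *certificate* for the bound $V_p^*\le\beta$ if every agent accepts it. Each agent may apply any deterministic test to the string, $\beta$, the public data and its own plan set. We require only that no false bound has a certificate. This covers nonlinear prices, and added coupling constraints whose validity the agents can check separately.

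*Theorem 2:* Fix $0<\delta<1/2$. For all sufficiently large $n$ and $m$ and any such tests, there is an instance with $V_p^*\le V_d^*-(1-\delta)G$ on which every certificate for the weaker bound $V_p^*\le V_d^*-\delta G$ has $2^{\Omega_\delta(m)}$ bits.

*Proof:* Use the instances from Theorem 1, which all have dual value $v$. By Lemma 6(b) and Eqs. 6–7, each of the $2^K$ instances $I(A,[K]\setminus A)$ has $V_p^*\le v-(1-\delta)G$.

Suppose that two of them, for $A\ne A'$, share a certificate for the bound $v-\delta G$. Then every agent also accepts it in $I(A,[K]\setminus A')$ and in $I(A',[K]\setminus A)$. One of these two pairs of sets intersects, and there the bound is false by Lemma 6(a) and Eq. 6. So no two of the $2^K$ instances share a certificate, and one of them has none shorter than $K$ bits. ∎

Finally, the error caused by private information grows linearly in the number of private agents until it reaches the order of the full gap.

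*Corollary 1:* Suppose that $k\le n$ agents are private, and that $k$ and $m$ exceed an absolute constant. Error $O(\min(k,\sqrt s))$ is attainable at polynomial cost. For some absolute $c'>0$, error $c'\min(k,\sqrt s)$ requires cost $2^{\Omega(m)}$.

*Proof:* Let each private agent announce a plan of maximum utility, to polynomial precision, and let the master optimize the public agents. Substituting these plans into an optimum loses no utility and raises the resource cost by at most $2k$. Together with Lemmas 7 and 8, this gives the upper bound.

For the lower bound, apply Theorem 1 with $\delta=1/2$ to $\min(n,\lfloor k^2/C^2\rfloor)$ agents, leave the others idle, and use Lemma 7. ∎

These results have the following limits.

- The lower bounds apply to the full model of [1], since our instances belong to it. The matching upper bounds assume bounded slopes, and we do not determine the threshold for hard constraints.
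- The exponent in Theorem 1 is tight only up to the factor $\log n$ in Lemma 8.
- The exponential bound uses exponentially many private plans. For any smaller $K$ above a constant depending on $\delta$, the same proof gives cost $\Omega_\delta(K)$ with at most $K+1$ plans per private agent.

## VII. Related Work

Duality gap bounds for separable problems go back to the Shapley–Folkman lemma and to Aubin and Ekeland [7]. Vujanic et al. [9] and, recently, Dubois-Taine et al. [10] give decomposition algorithms with guarantees of this type. Hong and Gordon [11] seek exact solutions by strengthening the relaxation. Klein and Young [12] bound the number of iterations of Lagrangian methods from below. None of these works gives a lower bound for general protocols.

We claim no novelty for the estimates of $G$ in Lemma 7, whose lower bound is the usual random-matrix argument from vector balancing (see, e.g., [13]). The halving in Lemma 4 follows Lovász, Spencer and Vesztergombi [14], and a similar multiple-choice extension of Fact 2 appears in [4].

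The closest lower bounds concern combinatorial auctions. We take from Nisan [15] and Nisan and Segal [16] the use of disjointness and the view of prices as certificates. For particular valuation classes, communication lower bounds match linear programming gaps [17], [18]. Those results use explicit constructions for gaps whose values are known. Their exponents also deteriorate with the number of agents: the bound in [15] is $\exp(\Omega(m/n^2))$ for $m$ items and $n$ bidders. Theorem 1 respects the influence limit, keeps the exponent $\Omega(m)$ however many agents there are, and is sharp even where we do not know the leading constant of the gap.

The idea of converting an arbitrary gap instance into a hardness result is familiar from Raghavendra's theorem on constraint satisfaction [19], which is a reduction from Unique Games. Charikar, Newman and Nikolov [20] prove NP-hardness at the order of the worst-case discrepancy, and Paccagnan and Gairing [21] find exact NP-hardness ratios for congestion games. These results concern computation on explicit inputs and do not imply communication bounds.

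Hiding one discrete solution behind a convex oracle is a standard source of lower bounds in mixed-integer convex optimization [22]. Our two groups play a similar role. The additional work here is to build them from a vanishing fraction of agents of limited influence, while preserving the gap of an arbitrary instance up to a small multiple of $\sqrt s$.
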